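# Safe Vector Field Following for Quadrotors from Every Initial Velocity and Attitude via Smooth Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A velocity field that avoids obstacles is useful to a quadrotor only if the vehicle stays safe while converging to it. Mirtaba and Cohen recently proved exponential convergence and safety for two reduced-attitude controllers. Their conclusions last only until the commanded thrust vanishes, and safety requires a small initial tracking error relative to the clearance. We remove both restrictions. Consider any open set and any smooth vector field whose integral curves stay in it for all future time. We construct a smooth dynamic feedback under which every solution starting in the set exists and remains there for all time. The initial velocity, attitude and angular velocity are arbitrary, the field may call for free fall, and bounded disturbances of unknown size are allowed. The thrust is strictly positive, and no upper limits are placed on the inputs. Without disturbances, the velocity error satisfies $|\tilde v(t)|\le(|\tilde v(0)|+\epsilon)e^{-\gamma t}$ for prescribed $\epsilon>0$ and $\gamma\ge0$. The attitude gain contains the factor $e^{\gamma t}/\epsilon$. We show that, already in hover, any locally Lipschitz feedback with nonnegative thrust and this guarantee needs worst-case angular velocities of that order.

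## I. Introduction

Quadrotor missions are often specified by a velocity field, which the flight controller must then realize [2]. Obstacle avoidance is easy to build into such a field. The difficulty lies in the transient, since the vehicle may start fast, close to a wall, and with its thrust pointing the wrong way.

Geometric controllers compute a desired acceleration and turn the thrust axis toward it [3]–[5]. This approach meets two obstacles. First, continuous feedback cannot make an attitude globally asymptotically stable [6]. Hybrid controllers avoid this obstruction by switching, for references along which the commanded thrust can be kept nonzero [7], [8]. Second, the desired direction is undefined when the desired acceleration is that of free fall. Willebeek-LeMair and Woolsey [9] obtain global tracking through free fall, but their tracking is practical: the error has a nonzero ultimate bound.

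Safety is usually transferred from the field to the vehicle by subtracting a tracking Lyapunov function from a control barrier function (CBF) [10], [11]. De Sa and Ames [12] carry this out for quadrotor-like systems, assuming that the desired force does not vanish near the certified set. Such certificates cover only states whose tracking error is small relative to the clearance. Sawant and Tayebi [13] obtain safety for every initial velocity, but for a fully actuated point mass, with $C^2$ obstacles and a field pointing strictly away from them.

The closest work is that of Mirtaba and Cohen [1], who take the angular velocity as an input. They prove exponential convergence to a smooth field for a dynamic extension controller and, on a restricted set of initial errors, for a geometric controller [1, Thms. 1, 2]. They deduce safety under a margin condition on the field, lower bounds on the gains, and a bound on the initial error [1, Thms. 3, 4]. All four results hold on the maximal interval of existence, which can be finite (Remark 3).

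We construct a single smooth controller for the thrust and moments, with two scalar states and positive thrust. As in [1], the inputs have no upper limits. Our contributions are as follows.

1. For every smooth field, the velocity error obeys an exponential bound that is uniform over all initial attitudes and angular velocities. Disturbances add a term proportional to their size (Theorem 1).
2. If the integral curves of the field remain in an open set for all future time, then so does every quadrotor trajectory starting in that set, under any bounded continuous disturbance (Theorem 2, the main result). No boundary regularity or margin is needed. For CBF constraints the design is in closed form (Theorem 3).
3. Without disturbances, the inputs are bounded along each solution that stays in a compact subset of that set and eventually avoids free fall, provided the field has bounded derivatives there (Theorem 4). In hover, the worst-case angular velocity has the optimal order (Theorem 5).

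Several ingredients come from earlier work. Damping that grows near obstacles is from [13], and ignoring the direction of a small thrust command is from [9]. Rotating an attitude error by an auxiliary angle is a device of hybrid control [14], [15], although our angle never jumps. We also use backstepping with nonlinear damping [16] and a monotone adaptive gain [17]. The key new estimate is Lemma 2. It bounds the time integral of the thrust error independently of the initial state and of the number of passages through free fall.

## II. Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The standard basis is $b_1,b_2,b_3$, the columns of $R\in\mathrm{SO}(3)$ are $R_i=Rb_i$, and $[x]_\times y=x\times y$. Differential inequalities hold almost everywhere. We use without comment that a locally Lipschitz function has zero derivative almost everywhere on each of its level sets.

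### A. Quadrotor Model

The position $p$, velocity $v$, attitude $R$ and body angular velocity $\omega$ satisfy

$$
\begin{aligned}
\dot p&=v, & \dot v&=\tfrac Tm R_3-gb_3+w_1,\\
\dot R&=R[\omega]_\times, & \dot\omega&=J^{-1}(M-\omega\times J\omega)+w_2 .
\end{aligned}\tag{1}
$$

Here $m$ is the mass, $J$ the inertia matrix and $g>0$ the gravitational acceleration. The inputs are the thrust $T$ and the moment $M\in\mathbb R^3$. The disturbances $w_1,w_2:[0,\infty)\to\mathbb R^3$ are continuous, with $|w_i(t)|\le\bar w$. The controller does not know $\bar w$. The full model of [1] is the case $\bar w=0$.

### B. Safe Vector Fields

Throughout, $\mathcal D\subseteq\mathbb R^3$ is open and $v_d:\mathcal D\times\mathbb R\to\mathbb R^3$ is smooth.

**Definition 1.** The field $v_d$ is *safe on $\mathcal D$* if, for all $s\ge0$ and $x\in\mathcal D$, the solution of $\dot p=v_d(p,t)$ with $p(s)=x$ exists in $\mathcal D$ for all $t\ge s$.

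In [1] the constraint is $h(p)\ge0$, and the field must satisfy

$$
\nabla h^\top v_d\ge-\alpha h+|\nabla h|^2/\epsilon_0,\qquad \alpha,\epsilon_0>0. \tag{2}
$$

If $\mathcal D=\{h>0\}$ is bounded, then (2) makes $v_d$ safe on $\mathcal D$, even without its last term.

### C. Problem Formulation

Given a safe field, we seek a smooth feedback with $T>0$ such that every solution of (1) with $p(0)\in\mathcal D$ exists for all $t\ge0$ and keeps $p(t)\in\mathcal D$. When $\bar w=0$, the error $\tilde v:=v-v_d(p,t)$ should also decay at a prescribed exponential rate.

## III. Vector Field Tracking

We first define the controller. We then estimate its thrust error and deduce the tracking bound.

### A. Controller

Fix parameters

$$
\epsilon>0,\qquad k_1>0,\qquad 0\le\gamma\le k_1,\qquad k_2>3\max\{1,k_1\}, \tag{3}
$$

and a smooth damping gain $\kappa:\mathcal D\to[k_1,\infty)$, to be chosen in Section IV. The desired thrust per unit mass is

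$$
a(p,v,t):=\partial_tv_d+(\partial_pv_d)v+gb_3-\kappa(p)\tilde v. \tag{4}
$$

Writing $T=mf$, we have

$$
\dot{\tilde v}=-\kappa\tilde v+d+w_1,\qquad d:=fR_3-a. \tag{5}
$$

The controller states are an angle $\eta\in\mathbb R$ and a tolerance $\delta>0$. They are always initialized at $\eta(0)=0$ and $\delta(0)=1$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put

$$
\nu:=\frac{\epsilon e^{-\gamma t}}{100},\qquad \rho:=\frac{|a|}{\nu\delta},\qquad c:=1-\chi(\rho),\qquad u:=\frac a{|a|}.
$$

A term with the factor $c$ is understood to be zero where $\rho\le1$. The thrust is given by

$$
f:=c|a|+(1-c)\nu\delta,\qquad\text{so that}\qquad \nu\delta\le f\le\max\{|a|,\nu\delta\}. \tag{6}
$$

Next define

$$
\begin{aligned}
a'&:=\partial_ta+(\partial_pa)v+(\partial_va)(fR_3-gb_3), & \Lambda&:=\sqrt{1+|\partial_va|^2},\\
z&:=\cos\eta\,R_3+\sin\eta\,R_2, & \sigma&:=\tfrac\pi2(1-c\,z^\top u),\\
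K&:=k_2+f/(\nu\delta^2).
\end{aligned}\tag{7}
$$

Thus $a'$ is the derivative of $a$ in the absence of disturbances, and $|\dot a-a'|\le\Lambda\bar w$. The controller states evolve by

$$
\dot\eta=K(\sigma-\eta), \tag{8}
$$

$$
\dot\delta=-\delta\Big[\chi(\rho/3)\Big(3\gamma+\sqrt{1+|a'|^2/\nu^2}\Big)+\big(1-\chi(\delta\Lambda)\big)\Lambda\Big]. \tag{9}
$$

The commanded angular velocity is

$$
\omega_c:=K(\sigma-\eta)b_1+cR^\top\Big(\frac{a\times a'}{|a|^2}+K\,z\times u\Big). \tag{10}
$$

It is a function of $(p,v,R,\eta,\delta,t)$. Let $\omega_c'$ be its derivative along (1), (8) and (9) with $w_1=0$; this derivative does not involve $M$. With $G:=\partial_v\omega_c$ we have $\dot\omega_c=\omega_c'+Gw_1$. Finally, set $\tilde\omega:=\omega-\omega_c$ and

$$
M:=\omega\times J\omega+J\big[\omega_c'-k_2(1+|\tilde\omega|^2+|G|^2)\tilde\omega\big]. \tag{11}
$$

The cutoffs in $\rho$ are constant near $a=0$, so the feedback is smooth wherever $p\in\mathcal D$ and $\delta>0$. Each initial state with $p(0)\in\mathcal D$ therefore has a unique maximal solution in this domain, defined on an interval $[0,\tau)$.

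Along this solution $T>0$. Since $\sigma\in[0,\pi]$, equation (8) keeps $\eta\in[0,\pi]$. Since $\delta$ is positive and nonincreasing, we have $\delta\le1$ and $\int_0^\tau|\dot\delta|\le1$.

**Remark 1.** If the angular velocity is an input, one applies $\omega=\omega_c$, and the proofs below hold with $\tilde\omega=0$. Unlike [1], we use all three components of $\omega$.

### B. Thrust Error

The controller steers the auxiliary axis $z$, rather than $R_3$, toward $u$. This motion has the usual unwanted equilibrium $z=-u$. At that equilibrium, however, (8) drives $\eta$ to $\pi$, where $R_3=-z=u$. Both equilibria therefore give the correct thrust direction. The next lemma quantifies this.

**Lemma 1.** *Let $u\in S^2$, $\eta\in[0,\pi]$ and $z=\cos\eta\,R_3+\sin\eta\,R_2$. Let $\theta\in[0,\pi]$ be the angle between $z$ and $u$, and let $\sigma=\frac\pi2(1-\cos\theta)$. Then*

$$
|R_3-u|\le|\eta-\sigma|+\pi\sin\theta .
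$$

*Proof.* The angle between $R_3$ and $z$ is $\eta$. Suppose that $\theta\le\pi/2$. On $[0,\pi/2]$, the function $\sigma$ is convex in $\theta$ and equals $\theta$ at both endpoints, so $\sigma\le\theta$. The triangle inequality on the sphere gives

$$
|R_3-u|\le\eta+\theta\le|\eta-\sigma|+2\theta\le|\eta-\sigma|+\pi\sin\theta .
$$

If $\theta>\pi/2$, use the same argument with $(z,\eta,\theta,\sigma)$ replaced by $(-z,\pi-\eta,\pi-\theta,\pi-\sigma)$. ∎

Alignment can be lost each time $a$ passes near zero. The update (9) charges this loss to a decrease of $\delta$, and $\delta$ can decrease by at most one in total.

**Lemma 2.** *Along every maximal solution there is a locally integrable function $\mu$ such that*

$$
|d|\le e^{-\gamma t}\mu+\bar w\,(44+\epsilon+22|\dot\delta|),\qquad \int_s^t\mu\le\epsilon\quad\text{for } 0\le s\le t<\tau. \tag{12}
$$

*In particular, $\int_0^\tau e^{\gamma t}|d|\,dt\le\epsilon$ when $\bar w=0$.*

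*Proof.* *Step 1: angular velocity.* By (1) and (11),

$$
\dot{\tilde\omega}=-k_2(1+|\tilde\omega|^2+|G|^2)\tilde\omega-Gw_1+w_2 .
$$

Let $y:=\max\{0,|\tilde\omega|-\bar w\}$. Since $k_2(1+|G|^2)\ge1+|G|$, we get $\dot y\le-k_2(1+y^2)y$. Equivalently, $k_2y\le-\frac{d}{dt}\arctan y$. Hence

$$
y(t)\le y(0)e^{-k_2t},\qquad \int_0^\tau y\le\frac{\pi}{2k_2}. \tag{13}
$$

*Step 2: attitude.* Consider times at which $\rho>2$, so that $c=1$ and $f=|a|$. Let $\theta$ be the angle between $z$ and $u$. It is locally Lipschitz in $t$ wherever $a\ne0$.

We have $\dot u=\omega_u\times u$ with $\omega_u:=a\times\dot a/|a|^2$. Since $\partial_\eta z=-R_1\times z$, we also have $\dot z=(R\omega-\dot\eta R_1)\times z$. By (8) and (10),

$$
R\omega-\dot\eta R_1=\omega_u+K\,z\times u+\xi,\qquad \xi:=R\tilde\omega-\frac{a\times(\dot a-a')}{|a|^2}. \tag{14}
$$

Therefore $\frac d{dt}(z^\top u)=(K\,z\times u+\xi)^\top(z\times u)$. As $z^\top u=\cos\theta$ and $|z\times u|=\sin\theta$, this yields

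$$
|\dot\theta+K\sin\theta|\le|\xi|. \tag{15}
$$

Where $\sin\theta=0$, inequality (15) holds because $\dot\theta=0$ almost everywhere.

Define

$$
\Psi:=|\eta-\sigma|+\tfrac{3\pi}2\theta,\qquad\text{so that}\qquad 0\le\Psi\le\pi+\tfrac32\pi^2<18 .
$$

By (8) and (15),

$$
\tfrac d{dt}|\eta-\sigma|\le-K|\eta-\sigma|+|\dot\sigma|,\qquad |\dot\sigma|\le\tfrac\pi2(K\sin\theta+|\xi|). \tag{16}
$$

Combining (15), (16) and Lemma 1 gives

$$
\dot\Psi\le-K\big(|\eta-\sigma|+\pi\sin\theta\big)+2\pi|\xi|\le-K|R_3-u|+2\pi|\xi|.
$$

Here $d=f(R_3-u)$ and $\delta^2K\ge f/\nu$. Moreover, $|a|>2\nu\delta$ gives $|\xi|\le y+\bar w+\Lambda\bar w/(2\nu\delta)$. Using $\delta\le1$, we conclude that

$$
\delta^2\dot\Psi\le-\frac{|d|}\nu+2\pi(y+\bar w)+\pi\frac{\delta\Lambda\bar w}\nu\qquad\text{when }\rho>2. \tag{17}
$$

*Step 3: passages near free fall.* Let $\phi:=\min\{1,\max\{0,\rho-2\}\}$, and let $\iota$ be the indicator of the set of times at which $\rho<3$. On this set, (9) gives

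$$
|\dot\delta|\ge\delta\big(3\gamma+\max\{1,|a'|/\nu\}\big), \tag{18}
$$

and (6) gives $|d|\le f+|a|\le6\nu\delta$. Thus, at all times,

$$
(1-\phi)|d|/\nu\le6\iota|\dot\delta|. \tag{19}
$$

The derivative $\dot\phi$ vanishes almost everywhere outside $\{2<\rho<3\}$. On that set,

$$
|\dot\phi|\le\frac{|a'|+\Lambda\bar w}{\nu\delta}+3\gamma+3\frac{|\dot\delta|}\delta .
$$

Multiplying by $\delta^2$ and using (18) and $\delta\le1$, we obtain

$$
\delta^2|\dot\phi|\le4\iota|\dot\delta|+\delta\Lambda\bar w/\nu. \tag{20}
$$

*Step 4: summation.* Let $S:=\delta^2\phi\Psi$, with $S=0$ where $\rho\le2$. This function is locally Lipschitz, because $\Psi$ is locally Lipschitz on $\{\rho>1\}$. Also $0\le S<18$.

Since $\dot\delta\le0$, we have $\dot S\le\phi\delta^2\dot\Psi+18\delta^2|\dot\phi|$ where $\rho>2$. Elsewhere $\dot S=0$ almost everywhere. Hence (17), (19) and (20) imply

$$
\frac{|d|}\nu\le-\dot S+2\pi y+78\iota|\dot\delta|+2\pi\bar w+22\frac{\delta\Lambda\bar w}\nu .
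$$

If $\delta\Lambda\ge2$, then (9) gives $|\dot\delta|\ge\delta\Lambda$. So $\delta\Lambda\le2+|\dot\delta|$ at all times. Since also $2\pi\nu\le\epsilon$, the first inequality in (12) holds with

$$
\mu:=\frac\epsilon{100}\big(-\dot S+2\pi y+78\iota|\dot\delta|\big). \tag{21}
$$

Finally, (13) and $k_2>3$ give $\int_s^t\mu\le\frac\epsilon{100}(18+\pi^2/3+78)\le\epsilon$. ∎

### C. Velocity Error

The following theorem does not require the field to be safe.

**Theorem 1.** *Let $v_d$ and $\kappa\ge k_1$ be smooth, let (3) hold, and apply the controller (4), (6)–(11) to (1). For every initial state with $p(0)\in\mathcal D$ and all $t\in[0,\tau)$,*

$$
|\tilde v(t)|\le|\tilde v(0)|e^{-k_1t}+\epsilon e^{-\gamma t}+\Big(22+\frac{45+\epsilon}{k_1}\Big)\bar w, \tag{22}
$$

$$
\int_0^t\kappa(p)|\tilde v|\le E(t):=|\tilde v(0)|+\epsilon+\big(22+(45+\epsilon)t\big)\bar w. \tag{23}
$$

*If $\tau<\infty$, then $p([0,\tau))$ lies in no compact subset of $\mathcal D$. If $\tau=\infty$ and $\bar w=0$, then $\tilde v(t)\to0$, even for $\gamma=0$.*

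*Proof.* By (5) and (12),

$$
\tfrac d{dt}|\tilde v|\le-\kappa|\tilde v|+e^{-\gamma t}\mu+\bar w(45+\epsilon+22|\dot\delta|). \tag{24}
$$

Let $q\ge0$ be continuous and monotone on $[0,t]$. By the second mean value theorem, $\int_0^tq\mu$ equals $\max q$ times the integral of $\mu$ over some subinterval. Hence $\int_0^tq\mu\le\epsilon\max q$.

Integrating (24) and taking $q(s)=e^{-\gamma s}$ proves (23). For (22), use $\kappa\ge k_1$ and the comparison principle, and take $q(s)=e^{-k_1(t-s)-\gamma s}$. This function is nondecreasing, with maximum $e^{-\gamma t}$.

Suppose that $\tau<\infty$ and that $p$ stays in a compact subset of $\mathcal D$. Then $v$ is bounded by (22). So $a$, $f$, $a'$ and $\Lambda$ are bounded, while $\nu$ is bounded away from zero. By (9), $\dot\delta/\delta$ is bounded, and so $\delta$ is bounded away from zero. It follows that $\omega_c$ is bounded, and then so is $\omega$, by (13). The whole state therefore stays in a compact subset of the domain, which contradicts maximality.

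Finally, let $\tau=\infty$ and $\bar w=0$. Then $d$ is integrable by Lemma 2, and

$$
|\tilde v(t)|\le|\tilde v(0)|e^{-k_1t}+\int_0^te^{-k_1(t-s)}|d(s)|\,ds .
$$

The right side tends to zero by dominated convergence. ∎

**Remark 2.** Away from free fall, the bound is proportional to the initial errors, as in [1]. Suppose that $\bar w=0$ and $|a|\ge3\nu$ on $[0,t]$. Then $\iota=0$ in (21). Also $S(0)\le2\pi\theta(0)$, where $\theta(0)$ is the initial angle between $R_3$ and $u$. Integrating (21) and using (13) gives

$$
|\tilde v(t)|\le\Big(|\tilde v(0)|+\tfrac\epsilon{15}\big(\theta(0)+|\tilde\omega(0)|\big)\Big)e^{-\gamma t}.
$$

**Remark 3.** For general fields the term $\epsilon$ cannot be removed, as the dive in [9, Thm. 1] shows. Take $v_d=-\frac12gt^2b_3$, $v(0)=0$, $R(0)=I$ and $\bar w=0$. Exact tracking requires $TR_3=mg(1-t)b_3$, which is impossible with $T\ge0$ and a continuous attitude. Both controllers of [1] start here with zero error, taking $T(0)=mg$, and reach their singularities at $t=1$. Our controller gives $|\tilde v(t)|\le\epsilon e^{-\gamma t}$ for all $t\ge0$.

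## IV. Safety-Critical Control

By (23), the integral of $\kappa|\tilde v|$ is finite on bounded time intervals. We now choose $\kappa$ so that leaving $\mathcal D$ would make this integral infinite.

### A. Safety on Arbitrary Open Sets

**Lemma 3.** *Let $v_d$ be safe on $\mathcal D$. There is a smooth $\kappa:\mathcal D\to[k_1,\infty)$ with the following property. If $\tau<\infty$ and a $C^1$ curve $p:[0,\tau)\to\mathcal D$ satisfies*

$$
\int_0^\tau\kappa(p)\,|\dot p-v_d(p,t)|\,dt<\infty,
$$

*then the curve lies in a compact subset of $\mathcal D$.*

*Proof.* Let $\Phi(t,s,x)$ be the flow of $v_d$. It is defined and continuous for $0\le s\le t$ and $x\in\mathcal D$. Recursively choose nonempty compact sets $Q_1,Q_2,\dots$, with union $\mathcal D$, such that the compact set

$$
F_j:=\{\Phi(t,s,x):0\le s\le t\le j,\ x\in Q_j\}\supseteq Q_j
$$

lies in $\operatorname{int}Q_{j+1}$. Choose $r_j>0$ so that the closed $r_j$-neighborhood of $F_j$ also lies in $\operatorname{int}Q_{j+1}$. Let $L_j$ bound $|\partial_pv_d|$ on $Q_{j+1}\times[0,j]$, and set $\lambda_j:=r_je^{-jL_j}$.

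Suppose that $p(s)\in Q_j$, that $s\le t\le j$, and that $\int_s^t|\dot p-v_d|<\lambda_j$. Gronwall's inequality keeps $p$ within distance $r_j$ of $\Phi(\cdot,s,p(s))$ on $[s,t]$. Hence $p(t)\in\operatorname{int}Q_{j+1}$.

The compact shells $Q_{j+1}\setminus\operatorname{int}Q_j$ form a locally finite family in $\mathcal D$. A partition of unity therefore gives a smooth $\kappa\ge k_1$ with $\kappa\ge1/\lambda_j$ on the $j$-th shell.

Assume that the curve lies in no compact subset of $\mathcal D$. Take any $j\ge\tau$ with $p(0)\in Q_j$. Let $t_j$ be the first time at which $p\notin\operatorname{int}Q_{j+1}$, and let $s_j$ be the last earlier time at which $p\in Q_j$. On $(s_j,t_j)$ the curve lies in $(\operatorname{int}Q_{j+1})\setminus Q_j$, so these intervals are pairwise disjoint.

By the Gronwall estimate, $\int_{s_j}^{t_j}|\dot p-v_d|\ge\lambda_j$. Each of infinitely many disjoint intervals thus contributes at least $1$ to the weighted integral, which is a contradiction. ∎

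**Theorem 2.** *Let $\mathcal D\subseteq\mathbb R^3$ be open, let $v_d$ be smooth and safe on $\mathcal D$, and let (3) hold. Apply the controller (4), (6)–(11) to (1), with $\kappa$ from Lemma 3. Then, for every initial state in*

$$
\mathcal D\times\mathbb R^3\times\mathrm{SO}(3)\times\mathbb R^3
$$

*and all bounded continuous disturbances, the solution exists on $[0,\infty)$. For all $t\ge0$ it satisfies $p(t)\in\mathcal D$, $T(t)>0$ and (22). If $\bar w=0$, then $\tilde v(t)\to0$ and*

$$
|\tilde v(t)|\le(|\tilde v(0)|+\epsilon)e^{-\gamma t}.
$$

*Proof.* Suppose that $\tau<\infty$. By (23) and Lemma 3, $p$ stays in a compact subset of $\mathcal D$. This contradicts Theorem 1, so $\tau=\infty$. The remaining claims follow from (6) and Theorem 1. ∎

**Remark 4.** The hypothesis on the field is close to necessary. Suppose that $v_d$ extends smoothly to $\mathbb R^3\times\mathbb R$, and that for each $\epsilon>0$ some controller achieves the conclusion of Theorem 2 with $\bar w=0$. Start with $\tilde v(0)=0$ and let $\epsilon\to0$. By Gronwall's inequality, the integral curve of $v_d$ from $p(0)$ remains in the closure of $\mathcal D$ for as long as it exists.

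### B. Safety with Control Barrier Functions

When the constraints are given by barrier functions, both $\kappa$ and the clearance are explicit.

**Theorem 3.** *Let $h_1,\dots,h_N:\mathbb R^3\to\mathbb R$ be smooth, and let $\mathcal D=\{p:h_i(p)>0\text{ for all }i\}$. Suppose that $\nabla h_i^\top v_d\ge-\alpha h_i$ on $\mathcal D\times[0,\infty)$ for all $i$ and some $\alpha\ge0$. Fix $\ell>0$ and use the controller of Theorem 1 with*

$$
\kappa=\Big(k_1^2+\sum_i\frac{|\nabla h_i|^2}{\ell^2h_i^2}\Big)^{1/2}.
$$

*Then every solution with $p(0)\in\mathcal D$ satisfies*

$$
h_i(p(t))\ge h_i(p(0))\,e^{-\alpha t-\ell E(t)},\qquad 0\le t<\tau. \tag{25}
$$

*Moreover, $\tau=\infty$ if $\mathcal D$ is bounded, or if $|v_d(p,t)|\le L(t)(1+|p|)$ for a continuous function $L$.*

*Proof.* Since $\dot p=v_d+\tilde v$,

$$
\tfrac d{dt}\log h_i\ge-\alpha-\frac{|\nabla h_i|}{h_i}|\tilde v|\ge-\alpha-\ell\kappa|\tilde v|.
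$$

Integrating and applying (23) proves (25).

Suppose that $\tau<\infty$ under one of the two additional hypotheses. Then $p$ is bounded, in the second case by (22) and Gronwall's inequality. By (25), each $h_i(p)$ is bounded away from zero. So $p$ stays in a compact subset of $\mathcal D$, which contradicts Theorem 1. ∎

**Remark 5.** Every field satisfying (2) meets the CBF hypothesis of Theorem 3. In contrast with [1, Thms. 3, 4], we need no margin, no relation between $\alpha$ and the gains, and no bound on the initial error. We do require $h(p(0))>0$, whereas [1] also admits boundary states with exactly zero tracking error.

## V. Control Effort

Safety from arbitrarily large initial velocities cannot be achieved in general with a fixed input bound. We therefore examine the effort along individual solutions, and then its worst case over initial attitudes. In this section $\bar w=0$.

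### A. Bounded Inputs Along Solutions

Let $a^\star(p,t):=\partial_tv_d+(\partial_pv_d)v_d+gb_3$ be the thrust per unit mass needed to follow the field exactly. The next result includes the case $\gamma=0$, in which the controller is time-invariant whenever $v_d$ is.

**Theorem 4.** *In the setting of Theorem 1 with $\bar w=0$, consider a solution whose position stays in a compact set $Q\subset\mathcal D$. Suppose that $v_d$ and its derivatives up to order three are bounded on $Q\times[0,\infty)$, and that*

$$
\liminf_{t\to\infty}|a^\star(p(t),t)|>0 .
$$

*Then $|\tilde v|$ and $|R_3-u|$ are $O(e^{-k_1t})$ as $t\to\infty$, and $T$, $1/T$, $\omega$ and $M$ are bounded. The constants may depend on the solution.*

*Proof.* By Theorem 1, $\tau=\infty$ and $\tilde v\to0$. Hence $a$ and its partial derivatives up to order two are bounded along the solution. Also $a-a^\star=(\partial_pv_d-\kappa I)\tilde v\to0$, so $|a|$ is eventually bounded away from zero.

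If $\delta$ tended to zero, both terms in (9) would vanish for large $t$, and $\delta$ would eventually be a positive constant. Thus $\delta$ has a limit $\delta_\infty>0$. By (20), $\phi$ has finite total variation. By (18), the set $\{\phi<1\}$ has finite measure. Hence $\phi\to1$, and $\rho>2$ for all large $t$. It suffices to consider such $t$.

The derivative $\dot\delta$ is bounded. For $\gamma=0$ this is immediate from (9), and for $\gamma>0$ it follows because $\rho\to\infty$. Consequently $K$, $\dot K$ and $G$ are $O(e^{k_1t})$.

Put $Y(t):=\int_t^\infty|\tilde\omega|$, which is $O(e^{-k_2t})$ by (13). Since $\xi=R\tilde\omega$, inequality (15) gives

$$
\tfrac d{dt}(\theta+Y)\le-k_2\sin\theta .
$$

So $\theta$ converges and $\sin\theta$ is integrable. The limit is therefore $0$ or $\pi$.

- If the limit is $\pi$, monotonicity gives $\pi-\theta\le Y$.
- If the limit is $0$, then eventually $\dot\theta\le-k'\theta+|\tilde\omega|$ for some $k'\in(3k_1,k_2)$.

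In both cases $\sin\theta=O(e^{-3k_1t})$. By (16), $\dot\sigma$ and $\eta-\sigma$ are $O(e^{-2k_1t})$. By Lemma 1, so are $R_3-u$ and $d$. Then (5) gives $\tilde v=O(e^{-k_1t})$.

It remains to bound the inputs. Since $T=m|a|$, both $T$ and $1/T$ are bounded. In

$$
\omega_c=K(\sigma-\eta)b_1+R^\top(\omega_u+K\,z\times u),
$$

every term is bounded, and hence so is $\omega$. It follows in turn that $\ddot v$, $\ddot a$ and $\dot\omega_u$ are bounded. By (8) and (14),

$$
\tfrac d{dt}(\sigma-\eta)=\dot\sigma-K(\sigma-\eta),\qquad
\big|\tfrac d{dt}(z\times u)\big|\le(|\omega_u|+K)\sin\theta+|\tilde\omega| .
$$

Both expressions remain bounded after multiplication by $K$. The terms $\dot K(\sigma-\eta)$ and $\dot K\sin\theta$ are bounded as well. Thus $\omega_c'=\dot\omega_c$ is bounded. Finally, $|G|^2|\tilde\omega|\to0$, so $M$ is bounded by (11). ∎

**Remark 6.** The compactness hypothesis holds for every solution in Theorem 3 with $N=1$ if (2) holds, $\{h\ge0\}$ is compact, and $\nabla h\ne0$ on $\{h=0\}$. Indeed, since $\tilde v\to0$, condition (2) eventually gives $\dot h>0$ throughout a fixed neighborhood of the boundary.

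### B. A Lower Bound

Theorem 4 is consistent with the obstruction in [6]. The aligned configuration $(\theta,\eta)=(\pi,\pi)$ is unstable, and a solution can wait near it before making a late turn. For $\gamma>0$, the growing gain makes late turns fast enough to preserve (22). The next theorem shows that such turns cannot be avoided.

**Theorem 5.** *Consider any controller for (1) with $T\ge0$ and $\bar w=0$, and its solutions from $(p,v,R,\omega)=(0,0,R_0,0)$, where $R_0\in\mathrm{SO}(3)$. Suppose that they exist for all $t\ge0$ and that $R(t)$ is jointly continuous in $(t,R_0)$. Suppose also that $|v(t)|\le\beta(t)$ for all $t$ and $R_0$, where $\beta>0$ is nonincreasing. Then, for every $t\ge0$, there are $R_0$ and $s\in[t,t+3\beta(t)/g]$ such that*

$$
|\omega(s)|\ge\frac{\pi g}{6\beta(t)} .
$$

*Proof.* The map $R_0\mapsto R(t)$ is homotopic to the identity of the closed, connected, orientable manifold $\mathrm{SO}(3)$. It has degree one and is therefore onto. Choose $R_0$ with $R_3(t)=-b_3$, and let $\Delta:=3\beta(t)/g$.

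If $b_3^\top R_3\le0$ throughout $[t,t+\Delta]$, then $b_3^\top\dot v\le-g$ on this interval. The vertical velocity would then fall by at least $3\beta(t)$, whereas it can change by at most $2\beta(t)$. So $R_3$ turns through at least $\pi/2$ within time $\Delta$. The claim follows from $|\dot R_3|\le|\omega|$. ∎

The continuity hypothesis holds for every locally Lipschitz feedback, including time-varying and dynamic ones, whose internal state is initialized continuously in $R_0$. No such feedback can combine uniform convergence with angular velocities that are bounded uniformly in $t$ and $R_0$.

Our controller attains the order of this bound. Take $\mathcal D=\mathbb R^3$, $v_d=0$, $\kappa=k_1$ and $\epsilon\le g/(2\max\{1,k_1\})$. For the initial states of Theorem 5, Theorem 1 gives complete solutions with $\beta(t)=\epsilon e^{-\gamma t}$. Hence $g/2\le|a|\le3g/2$ and $\rho\ge6$. Since $\Lambda^2=1+3k_1^2$ is constant, (9) gives $\delta\ge1/\Lambda$. Therefore

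$$
K\le k_2+\frac{150\Lambda^2g}{\beta(t)},\qquad |\omega_c|\le(\pi+1)K+5k_1,\qquad |\tilde\omega(t)|\le|\omega_c(0)| .
$$

It follows that $|\omega(t)|\le Cg/\beta(t)$ for all $t$ and $R_0$, where $C$ depends only on $k_1$ and $k_2$.

## VI. Conclusion

A quadrotor with positive thrust and otherwise unconstrained inputs can follow any smooth safe vector field by smooth feedback. It stays in the open safe set for all time, from every initial velocity, attitude and angular velocity, and under bounded disturbances. Without disturbances, the velocity error decays within a prescribed exponential envelope, including through free fall.

The results assume exact state measurements, and we report no simulations or flight tests. We also make no claim that the inputs stay bounded under persistent disturbances. Actuator limits shrink the set of recoverable states [18], and it remains open how much of that smaller set a smooth feedback can protect.

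## References

[1] M. Mirtaba and M. H. Cohen, "Vector field following for quadrotors via reduced attitude representations with applications to safety-critical control," arXiv:2610.06629, 2026.

[2] D. Zhou and M. Schwager, "Vector field following for quadrotors using differential flatness," in *Proc. IEEE Int. Conf. Robotics and Automation*, 2014.

[3] T. Lee, M. Leok, and N. H. McClamroch, "Geometric tracking control of a quadrotor UAV on SE(3)," in *Proc. IEEE Conf. Decision and Control*, 2010.

[4] M.-D. Hua, T. Hamel, P. Morin, and C. Samson, "A control approach for thrust-propelled underactuated vehicles and its application to VTOL drones," *IEEE Trans. Automatic Control*, vol. 54, 2009.

[5] M. Leomanni et al., "Almost global trajectory tracking for quadrotors using thrust direction control on $\mathcal S^2$," arXiv:2409.05702, 2024.

[6] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, 2000.

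[7] P. Casau, C. G. Mayhew, R. G. Sanfelice, and C. Silvestre, "Robust global exponential stabilization on the $n$-dimensional sphere with applications to trajectory tracking for quadrotors," *Automatica*, vol. 110, 2019.

[8] L. Martins, C. Cardeira, and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069, 2026.

[9] I. J. Willebeek-LeMair and C. A. Woolsey, "Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs," arXiv:2610.31962, 2026.

[10] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[11] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, "Model-free safety-critical control for robotic systems," *IEEE Robotics and Automation Letters*, vol. 7, 2022.

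[12] M. de Sa and A. D. Ames, "Constructive safety-critical control for a class of underactuated systems: A hierarchical approach," arXiv:2610.10987, 2026.

[13] M. Sawant and A. Tayebi, "From kinematic motion planners to dynamic autonomous navigation with obstacle avoidance (extended version)," arXiv:2503.17589.

[14] C. G. Mayhew and A. R. Teel, "Global stabilization of spherical orientation by synergistic hybrid feedback with application to reduced-attitude tracking for rigid bodies," *Automatica*, vol. 49, 2013.

[15] M. Wang and A. Tayebi, "Hybrid feedback for global tracking on matrix Lie groups SO(3) and SE(3)," arXiv:2012.12470, 2020.

[16] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[17] A. Ilchmann, *Non-Identifier-Based High-Gain Adaptive Control*. Springer, 1993.

[18] L. Shi, H. Wen, and Q. Liu, "Escape-aware control barrier functions for quadrotor safety under body-rate limits," arXiv:2609.17292, 2026.
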